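# A sharp threshold for the bond dimension of Matrix Product Belief Propagation in stationary Ising dynamics on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Product Belief Propagation stores functions of $T$-step trajectories as products of matrices. It is efficient only if the size of these matrices, the bond dimension, grows polynomially with $T$. We locate the point where this fails for stationary parallel Glauber dynamics on trees of degree $d\ge3$: it is the Kesten–Stigum, or spin-glass, threshold $(d-1)\tanh^2\beta=1$. At every lower temperature, for the zero-field $\pm J$ model on a regular tree of depth at least $C\log T$, any messages that reproduce the trajectory law of the central spin within $\ell^1$ error $1/2$ have bond dimension at least $T^{c\log T}$. At every higher temperature, on any tree of maximum degree $d$ with $|J_{ij}|\le1$ and bounded fields, explicit nonnegative matrices of size polynomial in $T/\varepsilon$ reproduce every entry of every message within a factor $e^{\pm\varepsilon}$. This upper bound allows arbitrary reweighting of a bounded number of nodes per epoch. The lower bound rests on an exact formula showing that each additional lag of the autocorrelation function reveals a new parameter of the pure state.

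---

The dynamic cavity method describes a Markov process on a tree through messages that depend on pairs of node trajectories. The description is exact. However, when variables can return to earlier states, a message has exponentially many entries in the time horizon $T$. Barthel, De Bacco and Franz [1, 2] proposed storing each message as a product of matrices. Crotti and Braunstein [3] developed this into Matrix Product Belief Propagation (MPBP), which also handles observations and rare events.

At fixed degree, an MPBP update costs a polynomial in $T$ and in the bond dimension $M$, so the efficiency of the method depends on how $M$ must grow. Ref. [3] reports that polynomial growth was enough in all its experiments, and leaves open which property of the dynamics controls $M$. It notes that long-range correlations in time cannot be the whole answer, since the SI epidemic model has them and still has messages of constant bond dimension.

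We address this question for the steady state of the kinetic Ising model. The bond dimension changes from polynomial to superpolynomial at the inverse temperature $\beta_{\rm KS}$ defined by

$$
(d-1)\tanh^2\beta_{\rm KS}=1 .
$$

For $d=3$ this is $\log(1+\sqrt2)$, the glass threshold quoted in [3]. It lies strictly beyond the Curie point $(d-1)\tanh\beta=1$.

The model is as follows. Let $G$ be a finite tree with $N$ nodes, symmetric couplings $|J_{ij}|\le1$ and fields $h_i$. All spins are updated in parallel according to

$$
w_i(\sigma_i^{t+1}\mid\boldsymbol\sigma^t_{\partial i})=\frac{e^{\beta\sigma_i^{t+1}H_i^t}}{2\cosh\beta H_i^t},\qquad H_i^t=\sum_{j\in\partial i}J_{ij}\sigma_j^t+h_i .
$$

This chain is reversible with respect to $\pi(\boldsymbol\sigma^0)\propto\prod_ie^{\beta h_i\sigma_i^0}\cosh\beta H_i^0$ [5], and we always start it from $\pi$. Overbars denote trajectories over the epochs $0,\dots,T$. Given reweighting factors $\phi_i^t\ge0$, none identically zero, the law of the trajectories is

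$$
p(\overline{\boldsymbol\sigma})=\frac1Z\,\pi(\boldsymbol\sigma^0)\prod_{t=0}^{T-1}\prod_i w_i(\sigma_i^{t+1}\mid\boldsymbol\sigma^t_{\partial i})\,\phi_i^{t+1}(\sigma_i^{t+1}).\tag{1}
$$

Throughout, $\theta=\tanh\beta$ and $b=d-1$.

### Related work

*Matrix product messages.* The evidence on bond dimensions for Glauber dynamics in [1–4] is numerical. Refs. [2, 4] observe the largest bond dimensions near the ferromagnetic transition, and [4] treats the steady state considered here. Exact representations of non-recurrent models are given in [3]. The analogous question for quantum influence matrices has been studied in solvable circuits [6].

*The Ising model on trees.* The threshold $\beta_{\rm KS}$ governs reconstruction of the root from distant spins [7, 8] and the relaxation of Glauber dynamics [9, 10]. At low temperature the free state is a continuous mixture of pure states [11]. These facts do not bound the rank of a trajectory law, because one must still show that a single spin can resolve many parameters of the state. Memory lower bounds for static belief propagation near $\beta_{\rm KS}$ appear in [12].

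We also need exponential convergence of the reconstruction recursion. This is proved in [13] when $b\theta^2$ is large. Yu and Polyanskiy [14] proved uniqueness of the nontrivial fixed point for all $b\theta^2>1$, using a strict form of the stringy tree lemma of [8]. We obtain a rate from an infinitesimal version of their idea.

*Information and filtering.* Bialek, Nemenman and Tishby [15] observed that each learnable parameter of a process contributes order $\log T$ to the information shared by its past and future. This is the intuition behind our lower bound. The upper bound uses the entropy factorization theorem of [16], entropy duality [17], and a cone contraction of the kind used for nonlinear filters [18]. See [19] for filter stability in spin systems.

### Matrix Product Belief Propagation

The law (1) is proportional to $\prod_if_i$, where

$$
f_i(\overline\sigma_i,\overline{\boldsymbol\sigma}_{\partial i})=e^{\beta h_i\sigma_i^0}\cosh(\beta H_i^0)\prod_{t=0}^{T-1}w_i(\sigma_i^{t+1}\mid\boldsymbol\sigma^t_{\partial i})\,\phi_i^{t+1}(\sigma_i^{t+1}).
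$$

The messages and the exact single-node marginals satisfy

$$
m_{i\to j}(\overline\sigma_i,\overline\sigma_j)\propto\sum_{\overline{\boldsymbol\sigma}_{\partial i\setminus j}}f_i\prod_{l\in\partial i\setminus j}m_{l\to i},\qquad 
p_i(\overline\sigma_i)\propto\sum_{\overline{\boldsymbol\sigma}_{\partial i}}f_i\prod_{l\in\partial i}m_{l\to i}.\tag{2}
$$

MPBP replaces each message by

$$
\tilde m_{i\to j}(\overline\sigma_i,\overline\sigma_j)=A^0(\sigma_i^0,\sigma_j^0)\cdots A^T(\sigma_i^T,\sigma_j^T).\tag{3}
$$

Here the $A^t$ are real matrices with at most $M$ rows and columns, $A^0$ is a row and $A^T$ is a column. Inserting such messages in the second formula of (2) gives the *belief* at $i$.

We call the epochs $t\le T/2$ the *past* and the others the *future*. The *rank* of an array $\tilde p(\overline\sigma_i)$ is its rank as a matrix indexed by past and future. We write $I_i(T)$ for the mutual information between the past and the future of $\overline\sigma_i$.

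## Results

### Superpolynomial growth at low temperature

**Theorem 1.** *Let $d\ge3$ and $\beta>\beta_{\rm KS}$. There are $c,C>0$, depending only on $d$ and $\beta$, such that the following holds for $T\ge C$. Suppose that $J_{ij}=\pm1$, $h_i=0$ and $\phi\equiv1$, and that every node within distance $C\log T$ of a node $o$ has degree $d$.*

*(i) Every real array $\tilde p$ satisfies*

$$
\sum_{\overline\sigma_o}\big|p_o(\overline\sigma_o)-\tilde p(\overline\sigma_o)\big|\ \ge\ 1-T^{-c}-\operatorname{rank}(\tilde p)\,T^{-c\log T}.
$$

*(ii) If incoming messages of the form (3) give a belief at $o$ with $\ell^1$ error at most $1/2$, then $M\ge T^{c\log T}$.*

*(iii) $I_o(T)\ge c\log^2T$.*

The zero array has error $1$. By (i), polynomial bond dimension is asymptotically no better than this, however the matrices are chosen or truncated. The tree can have polynomially many nodes in $T$, so the bound is also superpolynomial in the size of the instance. Taking the depth larger than $T$ gives the paramagnetic solution on the infinite Bethe lattice.

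### Polynomial growth up to the threshold

**Theorem 2.** *Let $d\ge3$, $0<\beta<\beta_{\rm KS}$ and $h_{\max},s\ge0$. There is $C=C(d,\beta,h_{\max},s)$ such that the following holds. Suppose that $G$ has maximum degree at most $d$, that $|h_i|\le h_{\max}$, and that at each epoch at most $s$ nodes have $\phi_i^t\not\equiv1$. Let $T\ge2$ and $0<\varepsilon<1$.*

*(i) Every message has an approximation (3), with nonnegative matrices and $M\le(T/\varepsilon)^C$, such that*

$$
e^{-\varepsilon}m_{i\to j}\le\tilde m_{i\to j}\le e^{\varepsilon}m_{i\to j}\quad\text{for every pair of trajectories.}
$$

*(ii) The matrices of a given message, and $Z$ up to a factor $e^{\pm\varepsilon}$, can be computed deterministically with $N(T/\varepsilon)^C$ arithmetic operations.*

*(iii) Without reweighting, $I_i(T)\le C$ for every node $i$.*

The reweighted nodes may change from epoch to epoch, and the factors may be hard constraints. Thus $Z$ can be the probability of an exponentially rare sequence of observations.

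Since smaller couplings are allowed, the constant for one value of $\beta$ works for all smaller values. In particular the bound is uniform across the Curie point. Fields on the leaves select the magnetized states of the Bethe lattice, so these are covered as well when $\beta<\beta_{\rm KS}$.

## Discussion

For the stationary zero-field $\pm J$ model on regular trees, the two theorems determine at every $\beta\ne\beta_{\rm KS}$ whether polynomial bond dimension suffices. Belief propagation is exact on these graphs, so the failure beyond $\beta_{\rm KS}$ is entirely due to the matrix product form.

The proof also explains why long-range correlations are not enough to make a model hard. A mixture of two phases has correlations of infinite range, but its bond dimension is at most the sum of those of the two phases. Beyond $\beta_{\rm KS}$, one spin reveals order $\log T$ real parameters of the pure state, each to precision $T^{-c}$. All of them must be carried from the past to the future.

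Theorem 1 concerns the law of a whole trajectory. Its proof shows that the error is already visible in the joint law of $O(\log T)$ time averages. It does not prevent small matrices from giving good values for a single magnetization or correlation.

Theorem 2 constructs the matrices from exact computations on windows of logarithmic length. It does not analyze the iteration with singular value truncations used in [3]. It is therefore compatible with the loss of accuracy of truncated fixed points near the Curie point reported in [4].

We do not treat $\beta=\beta_{\rm KS}$, magnetized states at $\beta>\beta_{\rm KS}$, quenches from factorized initial conditions, or reweighting of all nodes at once. The true growth rate of $M$ beyond $\beta_{\rm KS}$ also remains open.

## Materials and methods

The positive constants $c,C$ may change from line to line. They depend only on the parameters allowed in the theorem being proved. The transition operator is denoted by $(Kf)(\boldsymbol\sigma)=\mathbb E[f(\boldsymbol\sigma^{t+1})\mid\boldsymbol\sigma^t=\boldsymbol\sigma]$. The first five subsections prove Theorem 1, and the last three prove Theorem 2.

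### Pure states

After a gauge transformation that fixes $\sigma_o$, we may assume $J_{ij}=1$. Root the tree at $o$, and let $S_r$ and $B_r$ be the sphere and the ball of radius $r$. Under the Gibbs measure $\mu\propto\exp(\beta\sum_{(ij)}\sigma_i\sigma_j)$, the root is uniform and each child independently agrees with its parent with probability $(1+\theta)/2$. The same rule defines the *broadcast process* on the infinite $d$-regular tree.

For this process and $n\geq1$, define the cavity fields

$$
x_v^{(n)}=\operatorname{artanh}\mathbb E[\sigma_v\mid\text{spins of the descendants } n\text{ generations below }v].
$$

They satisfy

$$
x_v^{(n+1)}=\sum_{i\text{ child of }v}u(x_i^{(n)}),\qquad u(x)=\operatorname{artanh}(\theta\tanh x).\tag{4}
$$

By reverse martingale convergence they have limits $x_v$, which also satisfy (4). For $v\ne o$ all these fields lie in $[-b\beta,b\beta]$. On this interval $\kappa\le u'\le\theta$ for some $\kappa>0$. Given the spins on $S_r$, the fields $x_v$ with $v\in S_r$ are independent, and the law of $x_v$ depends only on $\sigma_v$.

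**Proposition 3.** *If $b\theta^2>1$, there is $\alpha>0$ such that, for $v\neq o$:*

*(a) $\|x_v^{(n)}-x_v\|_2\le Ce^{-cn}$;*

*(b) given $\sigma_v$, the field $x_v$ lies in any fixed interval of length $\delta$ with probability at most $C\delta^\alpha$.*

The proof is in the Supplementary information.

Given fields on $S_r$, write $\langle\cdot\rangle$ for the average over the spins of $B_r$ with weight

$$
\exp\Big(\beta\sum_{(ij)\subset B_r}\sigma_i\sigma_j+\sum_{v\in S_r}x_v\sigma_v\Big).
$$

Its marginal on a smaller ball has the same form, with fields given by (4). With the limiting fields, these averages describe the pure state selected by the broadcast process.

Let $F_r=K^r\sigma_o$. This function is bounded by $1$. It depends only on the spins in $B_r$ whose distance from $o$ has the parity of $r$. Under $\langle\cdot\rangle$ on a larger ball, its conditional expectation given the spins of the opposite parity is $F_{r+1}$. Hence, for $r+r'$ odd,

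$$
\langle F_rF_{r'+1}\rangle=\langle F_rF_{r'}\rangle=\langle F_{r+1}F_{r'}\rangle .
$$

The magnetization and the autocorrelations at lag $2r$ within the state are therefore

$$
\Phi_0=\langle\sigma_o\rangle=\tanh x_o,\qquad \Phi_r=\langle\sigma_oF_{2r}\rangle=\langle F_r^2\rangle\quad(r\ge1).\tag{5}
$$

In particular, $\Phi_r$ depends only on the fields on $S_r$.

### An exact formula for the autocorrelations

Two siblings affect the field of their parent only through the sum of their contributions to (4). The next result shows that $\Phi_r$ also detects the difference.

**Proposition 4.** *Let $r\geq1$ and let the fields on $S_r$ be arbitrary numbers in $[-b\beta,b\beta]$. Let $i,j\in S_r$ be siblings, and put $a=u(x_i)$ and $a'=u(x_j)$. Then*

$$
\Phi_r=\Xi-\Gamma\cosh(a-a'),\qquad\Gamma\ge e^{-Cr},
$$

*where $\Xi$ and $\Gamma$ depend only on $a+a'$ and on the other fields on $S_r$.*

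*Proof.* Put $\tau_v=\tanh(\beta\sum_{l\in\partial v}\sigma_l)$. We first claim that, for every $v\in S_{r-1}$,

$$
F_r=U+V\tau_v,\qquad V\ge\kappa_1^{r-1},\qquad\kappa_1=\beta/\cosh^2(d\beta),\tag{6}
$$

where $U$ and $V$ depend neither on $\sigma_v$ nor on the children of $v$.

For $r=1$ we have $F_1=\tau_o$. Suppose that (6) holds and let $l$ be a child of $v$. As a function of $\sigma_l$, we can write $F_r=U'+V'\sigma_l$ with $V'\ge\kappa_1V$. Updates at different nodes are conditionally independent, so $F_{r+1}=KU'+(KV')\tau_l$. The only node of $B_r$ adjacent to a child of $l$ is $l$ itself, so $KU'$ and $KV'$ do not involve these children. By parity they do not involve $\sigma_l$. This proves (6).

Now let $v$ be the parent of $i$ and $j$, and let $\omega$ collect the spins of $B_r$ outside $\{v,i,j\}$. Since $\tau_v$ is the conditional mean of $\sigma_v$,

$$
\Phi_r=\langle U^2+2UV\sigma_v+V^2\rangle-\langle V^2\eta\rangle,\qquad\eta(\omega)=\langle1-\tau_v^2\mid\omega\rangle .\tag{7}
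$$

Vary $x_i$ and $x_j$ with $a+a'$ fixed. The law of $(\omega,\sigma_v)$ stays fixed, so only $\eta$ changes in (7).

Write $m=\tanh x_i$, $m'=\tanh x_j$ and $y=\beta\sum_{l\in\partial v\setminus\{i,j\}}\sigma_l$. Given $\omega$, the value $n=\sigma_i+\sigma_j$ has weight $W_n\cosh(y+\beta n)$, where

$$
(W_2,W_0,W_{-2})=\frac{\big((1+m)(1+m'),\ 2(1-mm'),\ (1-m)(1-m')\big)}{1+\theta^2mm'} .
$$

In terms of $\xi=mm'/(1+\theta^2mm')$ these weights are

$$
W_{\pm2}=1\pm\frac{\tanh(a+a')}\theta+(1-\theta^2)\xi,\qquad W_0=2-2(1+\theta^2)\xi .
$$

They are affine in $\xi$, with slopes $(1-\theta^2)(1,-2\cosh2\beta,1)$. Consider the ratio

$$
\eta=\frac{\sum_nW_n/\cosh(y+\beta n)}{\sum_nW_n\cosh(y+\beta n)} .
$$

Its denominator is at most $C$. It does not depend on $\xi$, because $\cosh(y+2\beta)+\cosh(y-2\beta)=2\cosh2\beta\cosh y$. The numerator is affine in $\xi$, with slope

$$
-\frac{2(1-\theta^2)\cosh2\beta\,\sinh^22\beta}{\cosh y\,(\cosh^2y+\sinh^22\beta)}\le-c .
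$$

By (6) and (7), $\Phi_r$ is affine in $\xi$ with slope at least $c\kappa_1^{2r-2}$. Finally, $\theta m=\tanh a$ and $\theta m'=\tanh a'$ give

$$
2\theta^2\xi=1-\frac{\cosh(a-a')}{\cosh(a+a')} .
$$

Since $|a+a'|\le2\beta$, the result follows. ∎

### The autocorrelations take many distinguishable values

From now on the fields are the random limits $x_v$, and $\Phi=(\Phi_0,\dots,\Phi_k)$ for some $k\geq 1$.

**Proposition 5.** *There is an event $\mathcal G$ of probability at least $1-Cke^{-\alpha k}$ such that, for all $y\in\mathbb R^{k+1}$ and $0<\delta\le e^{-3k}$,*

$$
\mathbb P\big(\mathcal G,\ |\Phi-y|_\infty\le\delta\big)\le e^{Ck^2}\delta^{\alpha k}.
$$

*Proof.* Fix a descending path $o=v_0,v_1,\dots,v_k$, and a sibling $v_r'$ of each $v_r$ with $r\ge1$. Put

$$
a_r=u(x_{v_r}),\qquad a_r'=u(x_{v_r'}),\qquad\Delta_0=x_o,\qquad\Delta_r=a_r-a_r' .
$$

Let $\mathcal G$ be the event that $|\Delta_r|\ge e^{-k}$ for $1\le r\le k$. Its probability is as claimed, by Proposition 3(b) and the conditional independence of siblings.

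*Free variables.* Let $\zeta_0=x_{v_k}$. For $1\le r\le k$, let $\zeta_r$ be the field at a fixed node of $S_k$ in the subtree of $v_r'$. Condition on the spins of $S_k$ and on all the other fields on $S_k$. Then $\zeta_0,\dots,\zeta_k$ are independent and obey Proposition 3(b).

Both $\Phi$ and $\Delta$ are now smooth functions of $\zeta\in[-b\beta,b\beta]^{k+1}$. Their partial derivatives are bounded by $1$: those of $\Phi$ are covariances of functions bounded by $1$, and those of $\Delta$ are, up to sign, products of values of $u'$.

*Triangular coordinates.* By (4), $x_{v_{r-1}}=a_r+a_r'+\text{const}$. Read from the root downwards, this shows that $\Delta_0,\dots,\Delta_{r-1}$ determine $a_l,a_l'$ for $l<r$, as well as the sum $a_r+a_r'$. Each $a_l'$ is a strictly increasing function of $\zeta_l$ alone. So the same coordinates determine $\zeta_1,\dots,\zeta_{r-1}$, and hence all fields on $S_r$ except those at $v_r$ and $v_r'$. Proposition 4 gives

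$$
\Phi_0=\tanh\Delta_0,\qquad\Phi_r=\Xi_r(\Delta_0,\dots,\Delta_{r-1})-\Gamma_r(\Delta_0,\dots,\Delta_{r-1})\cosh\Delta_r,\tag{8}
$$

with $\Gamma_r\ge e^{-Ck}$.

The map $\zeta\mapsto(a_k,a_1',\dots,a_k')$ is diagonal, with derivatives at least $\kappa^k$. From these variables, $\Delta$ is obtained by $k$ affine substitutions $(a_r,a_r')\mapsto(x_{v_{r-1}},\Delta_r)$ of determinant $\pm2$, and $k-1$ applications of $u$. Thus $\zeta\mapsto\Delta$ is injective, with Jacobian at least $e^{-Ck^2}$ in absolute value.

*Counting cubes.* Tile the domain of $\zeta$ by equal cubes of side between $\delta/2$ and $\delta$. Every cube that meets the event $\{\mathcal G,\ |\Phi-y|_\infty\le\delta\}$ lies in

$$
\Omega=\big\{|\Phi-y|_\infty\le(k+2)\delta,\quad|\Delta_r|\ge e^{-k}/2\ \text{ for }1\le r\le k\big\}.
$$

By (8), once the preceding coordinates are fixed, these constraints confine each $\Delta_r$ to a set of length at most $e^{Ck}\delta$. Fubini's theorem and the Jacobian bound give $\operatorname{Vol}\Omega\le e^{Ck^2}\delta^{k+1}$. There are therefore at most $e^{Ck^2}$ such cubes. Each has conditional probability at most $(C\delta^\alpha)^{k+1}$. ∎

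### Time averages

We return to the finite tree $G$. Let $D$ be even, and suppose that all nodes at distance less than $D$ from $o$ have degree $d$.

Let $Y^t$ be the restriction of $\boldsymbol\sigma^t$ to the nodes whose distance from $o$ has the parity of $t$. The formula for $\pi$ shows that $Y^0$ has the even marginal of $\mu$. Each update samples one sublattice from $\mu$ given the other, so every pair $(Y^t,Y^{t+1})$ has law $\mu$.

Restrict $(Y^0,Y^1)$ to $B_D$ and continue it below $S_D$ by independent broadcast processes on auxiliary infinite trees. This defines $\Phi$ on the same probability space as the dynamics, with the law studied above.

For $k\leq T/20$ and large $T$, define $\hat\Phi^-_0$ and $\hat\Phi_r^-$, $1\le r\le k$, as the averages of

$$
\sigma_o^{2n}\qquad\text{and}\qquad\sigma_o^{2n}\sigma_o^{2n+2r}
$$

over $\lfloor T/8\rfloor$ consecutive values of $n$, chosen so that all epochs involved are in the past. Define $\hat\Phi^+$ in the same way in the future.

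**Proposition 6.** *If $R$ is even and $2k<R<D$, then for $0\le r\le k$,*

$$
\|\hat\Phi_r^\pm-\Phi_r\|_2\le e^{CR}T^{-1/2}+e^{Ck}\big(e^{-cR}+Te^{-cD}\big).
$$

*Proof.* Let $g=\sigma_o$ if $r=0$, and $g=\sigma_oF_{2r}$ otherwise. Then $\langle g\rangle=\Phi_r$ by (5). The conditional mean of the $n$th summand, given the history up to time $2n$, is $g(Y^{2n})$. After subtracting these means, summands more than $r$ steps apart are orthogonal. We may thus replace the summands by $g(Y^{2n})$, at a cost of $C\sqrt{k/T}$ in $L^2$.

For $2k<l\le D$, let $g_l$ be the conditional expectation of $g$ under $\mu$ given the spins outside $B_{l-1}$. It depends only on the spins of $S_l$. It equals the average of $g$ on $B_{2k}$ with the fields $x_v^{(l-2k)}$. This average is $1$-Lipschitz in each field, so Proposition 3(a) gives

$$
\|g_l-\langle g\rangle\|_2\le e^{Ck-cl}.\tag{9}
$$

*The slow part.* Consider the sequence $g_D(Y^0),\,g_{D-1}(Y^1),\,g_D(Y^2),\dots$ Each increment has norm $\|g_D-g_{D-1}\|_{L^2(\mu)}\le e^{Ck-cD}$. Together with (9), this gives

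$$
\|g_R(Y^{2n})-\Phi_r\|_2\le e^{Ck}(e^{-cR}+Te^{-cD})\qquad(2n\le T).
$$

It remains to control the time average of $\varphi=g-g_R$.

*The fast part.* On functions of the even spins, $K^2$ is self-adjoint and positive semidefinite in $L^2(\mu)$. Its Dirichlet form is $\mathcal E(f)=\mu[\operatorname{Var}(f\mid\text{odd spins})]$. We claim that

$$
\mu[\operatorname{Var}(f\mid\text{spins outside }B_{R-1})]\le e^{CR}\,\mathcal E(f).\tag{10}
$$

This is the cut-width argument of [9]. Fix the outside spins and order $B_{R-1}$ depth first. Each initial segment is joined to the rest of the ball by at most $dR$ edges. Take two independent conditional samples and pass from one to the other, one node at a time in this order.

Exchanging an initial segment between the two samples changes their joint weight by a factor at most $e^{4\beta dR}$. Each intermediate configuration therefore has density at most $e^{4\beta dR}$ with respect to the conditional Gibbs measure. By Cauchy–Schwarz, the left side of (10) is at most

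$$
|B_{R-1}|\,e^{4\beta dR}\sum_{v\in B_{R-1}}\mu[(\nabla_vf)^2],
$$

where $\nabla_vf$ is the change in $f$ when $\sigma_v$ is flipped. The term for $v$ vanishes if $v$ is odd. If $v$ is even, it is at most $C\mu[\operatorname{Var}(f\mid\text{all spins but }\sigma_v)]\le C\mathcal E(f)$. This proves (10).

Since $|g|\le1$, (10) implies $\mu[\varphi f]^2\le e^{CR}\mathcal E(f)$ for every $f$. Expand the mean-zero function $\varphi$ in an orthonormal eigenbasis of $K^2$, with coefficients $\varphi_\lambda$. We obtain $\sum_\lambda\varphi_\lambda^2/(1-\lambda)\le e^{CR}$. As in [20], the average of $\varphi$ over $n$ consecutive steps then has second moment at most

$$
\sum_\lambda\frac{2\varphi_\lambda^2}{n(1-\lambda)}\le\frac{2e^{CR}}n .
$$

Taking $n=\lfloor T/8\rfloor$ completes the proof. ∎

### From time averages to rank

*Proof of Theorem 1.* In Proposition 6, take $R$ to be a small multiple of $\log T$ and $D$ a large multiple of $\log T$, both rounded to even integers. Then there are $c_1,c_2>0$ such that, with $\delta=T^{-c_1}$ and $T$ large,

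$$
\|\hat\Phi_r^\pm-\Phi_r\|_2\le\delta^3\qquad\text{whenever }r\le k\le c_2\log T .
$$

Next take $k=\lfloor c_3\log T\rfloor$, with $c_3\le c_2$ so small that $\delta\le e^{-3k}$ and the bound in Proposition 5 is at most

$$
p_*:=\delta^{\alpha k/2}\le T^{-c\log T}.
$$

Partition $\mathbb R^{k+1}$ into cubic cells of side $\delta$. By averaging over translations, we can choose the partition so that $\Phi$ is within $\delta^2$ of a cell boundary with probability at most $2(k+1)\delta$.

Let $\mathcal A$ be the event that $\mathcal G$ holds and that $\Phi$, $\hat\Phi^-$ and $\hat\Phi^+$ lie in the same cell. By Chebyshev's inequality, $\epsilon:=1-\mathbb P(\mathcal A)\le T^{-c}$. For cells $Q,Q'$ meeting $[-1,1]^{k+1}$, put

$$
P_{QQ'}=\mathbb P(\hat\Phi^-\in Q,\ \hat\Phi^+\in Q'),\qquad w_Q=\mathbb P(\mathcal A,\ \Phi\in Q)\le p_* .
$$

The diagonal matrix $W=\operatorname{diag}(w_Q)$ satisfies $|P-W|_1=\epsilon$, where $|\cdot|_1$ is the sum of the absolute values of the entries.

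The matrix $P$ is obtained from $p_o$ by adding together groups of rows and groups of columns. Apply the same operation to $\tilde p$, and call the result $\tilde P$. This increases neither the rank nor the $\ell^1$ error.

Let $\Pi$ be the orthogonal projection onto $\ker\tilde P$. Its entries have modulus at most $1$. The matrix $1-\Pi$ has nonnegative diagonal and trace at most $\operatorname{rank}\tilde p$. Hence

$$
|W-\tilde P|_1\ge\operatorname{tr}\big[(W-\tilde P)\Pi\big]=\operatorname{tr}W-\operatorname{tr}\big[W(1-\Pi)\big]\ge1-\epsilon-p_*\operatorname{rank}\tilde p .
$$

The triangle inequality proves (i).

For (ii), fix the $d$ matrix indices at the cut between past and future, and fix the first future value of $\sigma_o$. The sum defining the belief then factorizes into a past part and a future part. So the belief has rank at most $2M^d$, and (i) gives the claim after decreasing $c$.

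For (iii), call $Q$ *light* if $\mathbb P(\hat\Phi^+\in Q)\le2w_Q$. The other cells have total weight $\sum w_Q\le\epsilon$. Consider the event that both estimates lie in the same light cell. It has probability at least $1-2\epsilon$, while under the product of the laws of past and future it has probability at most $2p_*$. Data processing gives

$$
I_o(T)\ge(1-2\epsilon)\log\frac1{2p_*}-\log2\ge c\log^2T .\qquad∎
$$

### Hypercontractivity for $\beta<\beta_{\rm KS}$

We now assume the hypotheses of Theorem 2. In this subsection and the next, probabilities refer to the stationary dynamics without reweighting, and norms and inner products refer to $\pi$.

We use Theorem 1.7 of [16] in the following case. Consider a spin system $\hat\mu$ on a graph of bounded degree. Suppose that, under every conditioning on a set of spins:

- the one-site marginals of the remaining spins are bounded below;
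- the matrix with entries $\hat\mu(\sigma_j=a'\mid\sigma_i=a)-\hat\mu(\sigma_j=a')$ for $i\ne j$, and zero for $i=j$, has bounded largest eigenvalue.

Then there is $C$, depending only on these three bounds, such that for every partition of the nodes into two sets $X_0,X_1$ and every $f\geq0$,

$$
\operatorname{Ent}f\le C\Big(\hat\mu\big[\operatorname{Ent}(f\mid\boldsymbol\sigma_{X_0})\big]+\hat\mu\big[\operatorname{Ent}(f\mid\boldsymbol\sigma_{X_1})\big]\Big).\tag{11}
$$

Here $\operatorname{Ent}f=\hat\mu[f\log(f/\hat\mu f)]$.

Take $\hat\mu$ to be the law of $(\boldsymbol\sigma^0,\boldsymbol\sigma^1)$. It is the Ising measure on the bipartite double cover of $G$, which consists of two copies of $G$. Its conditional marginals are bounded below.

Under any conditioning, the spins along a path form a Markov chain, and each step contracts total variation by a factor at most $\theta$. The entries of the influence matrix are therefore at most $\theta^{\operatorname{dist}(i,j)}$ in absolute value.

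Root each component at a leaf, and give a node at depth $n$ the weight $b^{-n/2}$. Going up $n$ steps and then down $n'$ steps reaches at most $b^{n'}$ nodes. The weighted row sums, and hence the spectral radius, are at most

$$
2\sum_{n,n'\ge0}\theta^{n+n'}b^{n'}b^{(n-n')/2}=\frac2{(1-\theta\sqrt b)^2}.
$$

The series converges precisely when $\beta<\beta_{\rm KS}$.

Apply (11) to the two time layers. By the chain rule, there is $q\in(1,2)$ such that every law $\nu$ with layer marginals $\nu_0,\nu_1$ satisfies

$$
{\rm KL}(\nu_0\|\pi)+{\rm KL}(\nu_1\|\pi)\le q\,{\rm KL}(\nu\|\hat\mu).
$$

For positive $f,g$, choose $\nu\propto f(\boldsymbol\sigma^0)g(\boldsymbol\sigma^1)\hat\mu$. As in [17], the Gibbs variational principle gives

$$
\log(Kf,g)=\nu_0[\log f]+\nu_1[\log g]-{\rm KL}(\nu\|\hat\mu)\le\log\|f\|_q+\log\|g\|_q .
$$

Hence $\|Kf\|_2\le\|f\|_q$ for $f\geq 0$. For nonzero $f\ge0$, put $\mathcal N(f)=\|f\|_2/\|f\|_1$. Interpolating $L^q$ between $L^1$ and $L^2$ yields

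$$
\mathcal N(Kf)\le\mathcal N(f)^\lambda,\qquad\lambda=2-2/q<1.\tag{12}
$$

### Loss of memory

**Proposition 7.** *For each $t$, let $E_t$ be an event that prescribes at most $s+2$ spins at epoch $t$. For $n>\ell\ge1$,*

$$
\left|\log\frac{\mathbb P(E_n\mid E_0,\dots,E_{n-1})}{\mathbb P(E_n\mid E_{n-\ell},\dots,E_{n-1})}\right|\le Ce^{-c\ell}.
$$

*Proof.* Let $\mathbf 1_t$ denote multiplication by the indicator of $E_t$. A spin at a positive epoch enters at most $d+1$ transition factors, each bounded below. Given all other spins of the trajectory, it therefore takes either value with probability bounded below. So there is $\gamma\in(0,1)$ such that $K\mathbf 1_t1\ge\gamma$ and, for $f\ge0$ and $L\ge1$,

$$
\gamma^{L-1}K^Lf\le K\mathbf 1_{t+L-1}K\cdots\mathbf 1_{t+1}Kf\le K^Lf.\tag{13}
$$

By (12), $\mathcal N(\mathbf 1_tKf)\le\gamma^{-1}\mathcal N(f)^\lambda$. Every function obtained from the constant $1$ by applying operators $\mathbf 1_tK$, in any order, thus satisfies

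$$
\mathcal N\le\mathcal N_0:=\gamma^{-1/(1-\lambda)}.\tag{14}
$$

Choose an even $L$ so large that $\mathcal N_1=8\gamma^{-L}$ satisfies $\mathcal N_1\ge\mathcal N_0$ and $\mathcal N_1^{2\lambda^{L/2}}\le1+\gamma^2/16$. Let $\mathcal C$ be the cone of nonzero $f\ge0$ with $\mathcal N(f)\le\mathcal N_1$. By (12),

$$
\|K^jf-1\|_2\le\gamma/4\qquad\text{if }f\in\mathcal C,\ \|f\|_1=1,\ j\ge L/2.\tag{15}
$$

By reversibility, $K$ also propagates densities. For $t\le n-1$ define

$$
Z_t(f)=\|\mathbf 1_{n-1}K\cdots\mathbf 1_{t+1}Kf\|_1,\qquad P_t(f)=\frac{\|\mathbf 1_nK\cdots\mathbf 1_{t+1}Kf\|_1}{Z_t(f)}.
$$

Thus $P_t(f)\in[\gamma,1]$ is the probability of $E_n$ given $E_{t+1},\dots,E_{n-1}$, when the density at time $t$ is proportional to $f$.

*Densities in the cone have comparable likelihoods.* Suppose that $t+L\le n-1$. Then $Z_t(f)$ is the inner product of the middle term of (13) with $g=\mathbf 1_{t+L}K\cdots\mathbf 1_{n-1}K1$, and $g\in\mathcal C$ by (14). For $f\in\mathcal C$, (15) shows that $(K^{L/2}f,K^{L/2}g)$ lies within a factor $1\pm1/16$ of $\|f\|_1\|g\|_1$. Therefore

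$$
\frac{Z_t(f')}{Z_t(f)}\ge\frac{\gamma^L}2\,\frac{\|f'\|_1}{\|f\|_1}\qquad(f,f'\in\mathcal C).\tag{16}
$$

*Contraction.* Suppose that $t+2L\le n-1$. Let $f,f'\in\mathcal C$ have unit mass, and let $F,F'$ be their images under $\mathbf 1_{t+L}K\cdots\mathbf 1_{t+1}K$. Put $F_*=\frac12\min(F,F')$. By (13) and (15),

$$
\|F_*\|_1\ge\tfrac12\gamma^{L-1}\big(\pi(E_{t+L})-\gamma/2\big)\ge\gamma^L/4 .
$$

The functions $F$, $F'$, $F_*$, $F-F_*$ and $F'-F_*$ all have mass at least $\gamma^L/4$ and $L^2$ norm at most $2$. So they belong to $\mathcal C$. Moreover,

$$
P_t(f)=P_{t+L}(F)=\omega P_{t+L}(F_*)+(1-\omega)P_{t+L}(F-F_*),
$$

where $\omega=Z_{t+L}(F_*)/Z_{t+L}(F)\ge\gamma^{2L}/8$ by (16). The same decomposition holds for $f'$, with the same $F_*$. It follows that

$$
\operatorname{osc}_{\mathcal C}P_t\le(1-\gamma^{2L}/8)\operatorname{osc}_{\mathcal C}P_{t+L}.
$$

Iterating from $t=n-\ell-1$ gives $\operatorname{osc}_{\mathcal C}P_t\le Ce^{-c\ell}$. The two probabilities in the statement are $P_t(\mathbf 1_tK\cdots\mathbf 1_0K1)$ and $P_t(1)$. Both arguments lie in $\mathcal C$ and both values are at least $\gamma$, which proves the claim. ∎

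### Construction of the matrices

*Proof of Theorem 2.* Let $G'$ consist of the component of $i$ in $G\setminus\{j\}$, with $j$ attached to $i$ as a leaf. Let $f_j'$ be the factor of $j$ on $G'$, without reweighting. It is positive, and it is a product of terms that involve $\sigma_i,\sigma_j$ at no more than two consecutive epochs.

Let $z^t$ list the spins at epoch $t$ of $i$, of $j$, and of the nodes of $G'\setminus\{j\}$ that are reweighted at that epoch. Let $P(\overline z)$ be their law under the stationary dynamics on $G'$ without reweighting. The factors of all nodes other than $j$ are the same on $G$ and $G'$. Hence

$$
m_{i\to j}(\overline\sigma_i,\overline\sigma_j)\propto\frac1{f_j'(\overline\sigma_j,\overline\sigma_i)}\sum_{\overline z}P(\overline z)\prod_{t=1}^T\prod_{l\in G'\setminus\{j\}}\phi_l^t(\sigma_l^t),\tag{17}
$$

where the sum runs over the $\overline z$ compatible with $\overline\sigma_i,\overline\sigma_j$.

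Replace $P$ by its Markov approximation of order $\ell$,

$$
P_\ell(\overline z)=\prod_{t=0}^TP(z^t\mid z^{t-\ell},\dots,z^{t-1}),
$$

with negative epochs omitted. By Proposition 7, $|\log(P_\ell/P)|\le CTe^{-c\ell}$ for every $\overline z$. This is at most $\varepsilon$ for some $\ell=O(\log(T/\varepsilon))$. All terms of (17) are nonnegative, so the same relative bound holds for the message.

The resulting expression has the form (3). The index between $A^{t-1}$ and $A^t$ is the window $(z^{t-\ell},\dots,z^{t-1})$. An entry of $A^t(\sigma_i^t,\sigma_j^t)$ vanishes unless its two windows overlap consistently and $z^t$ agrees with $\sigma_i^t,\sigma_j^t$. Otherwise it is the product of the factors for epoch $t$ in $P_\ell$, in the reweighting and in $1/f_j'$. The final window is summed over. Thus $M\le2^{(s+2)\ell}$, which proves (i).

By stationarity, each conditional probability in $P_\ell$ is a ratio of probabilities for a dynamics with horizon at most $\ell$. The exact recursion (2) computes these with $N2^{O(\ell)}$ operations, and there are $T2^{O(\ell)}$ of them. The same construction on $G$, with $z^t$ listing only the reweighted spins, expresses an approximation of $Z$ as a product of matrices. This proves (ii).

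For (iii), let $E_t$ prescribe $\sigma_i^t$. The joint probability of a past and a future, divided by the product of their probabilities, equals $(Kf,g)/(\|f\|_1\|g\|_1)$ for two functions $f,g$ that satisfy (14). This ratio is at most $\mathcal N_0^2$, so $I_i(T)\le2\log\mathcal N_0$. ∎

---

# Supplementary information

## I. Exponential convergence of the cavity fields

We prove Proposition 3(a). Let $m_n=\tanh x_v^{(n)}$ and $m_\infty=\tanh x_v$. Their laws $\rho_n$ and $\rho$ are symmetric and supported in $I=[-\tanh b\beta,\tanh b\beta]$. The reverse martingale property gives $\mathbb E[m_n\mid m_\infty]=m_\infty$. We use the Kesten–Stigum theorem [7, 8] in the form that $b\theta^2>1$ implies $\rho\ne\delta_0$.

### A. The recursion

Write $x\oplus y=(x+y)/(1+xy)$. For symmetric laws with compact support in $(-1,1)$, define

$$
(\mathcal S_\nu\Psi)(x)=\int(1+xy)\Psi(x\oplus y)\,\nu(dy),\qquad\int\Psi\,d(\nu'\ast\nu)=\int\mathcal S_\nu\Psi\,d\nu' .
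$$

The operation $\ast$ is commutative and associative, and $\mathcal S_\nu\mathcal S_{\nu'}=\mathcal S_{\nu\ast\nu'}$. Direct differentiation gives

$$
(\mathcal S_\nu\Psi)''(x)=\int\frac{(1-y^2)^2}{(1+xy)^3}\,\Psi''(x\oplus y)\,\nu(dy).\tag{S1}
$$

So $\mathcal S_\nu$ preserves the class of even $C^2$ functions with positive second derivative.

Let $\tau_n$ and $\tau$ be the laws of $\theta m_n$ and $\theta m_\infty$. Given $\sigma_v=\pm1$, the law of $m_n$ is $(1\pm m)\rho_n(dm)$. Given instead that the parent of $v$ has spin $\pm1$, it is $(1\pm\theta m)\rho_n(dm)$. Hence (4) becomes

$$
\rho_{n+1}=\tau_n^{\ast b},\qquad\rho=\tau^{\ast b}.
$$

### B. A positive eigenfunction

Put $\bar\nu=\tau^{\ast(b-1)}$ and define, on $C(I)$,

$$
(\mathcal L\psi)(m)=b\theta^2\int\frac{(1-y^2)^2}{(1+\theta my)^3}\,\psi(\theta m\oplus y)\,\bar\nu(dy).
$$

The maps $m\mapsto\theta m\oplus y$ send $I$ into itself. In the coordinate $\operatorname{artanh}m$ they are $\theta$-Lipschitz, and the logarithms of the weights are $A$-Lipschitz for some $A$.

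Consider the even positive functions with $\psi(0)=1$ whose logarithm is $A/(1-\theta)$-Lipschitz in this coordinate. They form a compact convex set, which is preserved by $\psi\mapsto\mathcal L\psi/\mathcal L\psi(0)$. Schauder's theorem gives an even, continuous $\psi>0$ with $\mathcal L\psi=\Lambda\psi$.

Extend $\psi$ to a positive even continuous function on $[-1,1]$, and let $\Psi$ be even with $\Psi''=\psi$. By (S1),

$$
b\,(\mathcal S_{\bar\nu}\Psi)(\theta m)=\Lambda\Psi(m)+\text{const}\qquad(m\in I).\tag{S2}
$$

### C. The eigenvalue is smaller than one

This step is an infinitesimal form of the stringy tree inequality [8, 14]. Let $\Theta$ be even with $\Theta''>0$, and put

$$
\mathcal D(\nu,\Theta)=\int x\Theta'(x)\,\nu(dx),\qquad\chi(m)=m\Theta'(m)-\Theta(m).
$$

The function $\chi$ is even and strictly increasing in $|m|$. With $m=x\oplus y$, differentiation gives the identity

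$$
(1+xy)\,m\Theta'(m)=(x\partial_x+y\partial_y)\big[(1+xy)\Theta(m)\big]+2xy\,\chi(m).
$$

Averaged over the signs of $x$ and $y$, the last term becomes

$$
|xy|\,\Big[\chi\big(|x|\oplus|y|\big)-\chi\big(|x|\oplus(-|y|)\big)\Big],
$$

which is positive when $xy\ne0$. Therefore, for symmetric laws $\nu,\nu'\ne\delta_0$,

$$
\mathcal D(\nu\ast\nu',\Theta)>\mathcal D(\nu,\mathcal S_{\nu'}\Theta)+\mathcal D(\nu',\mathcal S_\nu\Theta).
$$

By induction, $\mathcal D(\tau^{\ast n},\Theta)>n\,\mathcal D(\tau,\mathcal S_{\tau^{\ast(n-1)}}\Theta)$ for all $n\ge2$. Taking $n=b$ and $\Theta=\Psi$, and using (S2), we find

$$
\mathcal D(\rho,\Psi)>b\,\mathcal D(\tau,\mathcal S_{\bar\nu}\Psi)=\Lambda\,\mathcal D(\rho,\Psi).
$$

Since $\mathcal D(\rho,\Psi)>0$, it follows that $\Lambda<1$.

### D. Contraction

Because $\mathbb E[m_n\mid m_\infty]=m_\infty$, Taylor's formula gives, for every $\Theta\in C^2(I)$,

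$$
\int\Theta\,d(\rho_n-\rho)=\mathbb E\Big[(m_n-m_\infty)^2\int_0^1(1-t)\,\Theta''\big(m_\infty+t(m_n-m_\infty)\big)\,dt\Big].\tag{S3}
$$

Put $e_n=\int\Psi\,d(\rho_n-\rho)$. Replacing the $b$ factors $\tau_n$ by $\tau$ one at a time, we get

$$
e_{n+1}=\int\Theta_n\,d(\rho_n-\rho),\qquad\Theta_n(m)=\sum_{j=0}^{b-1}\big(\mathcal S_{\tau_n^{\ast j}\ast\tau^{\ast(b-1-j)}}\Psi\big)(\theta m).
$$

As $\tau_n\to\tau$ weakly, (S1) shows that $\Theta_n''\to\mathcal L\psi=\Lambda\psi$. The convergence is uniform on $I$, since the integrand is jointly continuous on a compact set. Thus $\Theta_n''\le\frac{1+\Lambda}2\psi$ for large $n$, and (S3) gives $e_{n+1}\le\frac{1+\Lambda}2e_n$.

By (S3) again, $e_n\ge\frac12(\min\psi)\,\mathbb E(m_n-m_\infty)^2$. Since $\operatorname{artanh}$ is Lipschitz on $I$, Proposition 3(a) follows. ∎

## II. Regularity of the limiting field

We prove Proposition 3(b) by adapting a standard argument for self-similar measures [21]. Let $Q(\delta)$ be the supremum, over intervals of length $\delta$, of the probability that $x_v$ lies in the interval given $\sigma_v$. By symmetry it does not depend on the value of $\sigma_v$.

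The conditional law $(1\pm m)\rho(dm)$ is not a point mass, because $\rho$ is symmetric, differs from $\delta_0$, and is supported inside $(-1,1)$. Hence $Q(\delta_0)<1$ for some $\delta_0>0$.

Choose $n\geq1$ with $2b\beta\theta^n\le\delta_0/3$, and fix a descendant $v'$ that lies $n$ generations below $v$. Condition on the spins down to that generation and on the limiting fields of its other nodes. By (4), $x_v=X(x_{v'})$, where $X$ is determined by the conditioning and $\kappa^n\le X'\le\theta^n$ on $[-b\beta,b\beta]$. In particular, the range of $X$ has length at most $\delta_0/3$.

Fix an interval of length $\delta\le\delta_0/3$. If the range of $X$ meets it, then $x_v$ lies in a fixed interval of length $\delta_0$. Given $\sigma_v$, this event has probability at most $Q(\delta_0)$. For $x_v$ to lie in the original interval, $x_{v'}$ must in addition lie in an interval of length $\kappa^{-n}\delta$ determined by the conditioning. Therefore

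$$
Q(\delta)\le Q(\delta_0)\,Q(\kappa^{-n}\delta)\qquad(\delta\le\delta_0/3).
$$

Iterating gives $Q(\delta)\le C\delta^\alpha$, with $\alpha=\log Q(\delta_0)/(n\log\kappa)>0$. ∎
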